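\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{\mathsf T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\DeclareMathOperator{\Sym}{Sym}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{Uniform Robust Stability of a Memoryless Nonlinearity\\
Against Scalar Linear Filters Forces an Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small-gain, passivity, and circle theorems certify a feedback loop through sector bounds in a given inner product. We show that for memoryless nonlinearities in discrete time, robustness forces such an inner product to exist. An arbitrary map $\phi:\R^d\to\R^d$ has uniformly bounded closed-loop gain with all scalar linear time-invariant filters of $H_\infty$ norm at most one if and only if $|\phi(e)|\le\theta|e|$ for some $\theta<1$ and some inner product norm. A converse passivity theorem for continuous maps follows. For nonlinearities bounded in an arbitrary norm, we find the exact factor by which the circle criterion must be tightened to hold for all filters: it is the Banach--Mazur distance from that norm to an inner product norm. The same factor governs exponential rates. The proofs construct disjoint sets of integers whose indicator functions are mixed, by one scalar filter, approximately according to any prescribed orthogonal matrix. This construction also shows that every operator of Fourier type~2 factors through a Hilbert space.
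\end{abstract}

\section{Introduction}

We study the discrete-time feedback loop
\begin{equation}\label{loop}
e_1=u_1+y_2,\qquad y_1=Ge_1,\qquad e_2=u_2+y_1,\qquad (e_2[k],y_2[k])\in\Phi,
\end{equation}
where the signals are vector-valued, $\Phi$ is a memoryless nonlinearity, and $G$ is a scalar linear time-invariant (LTI) system that acts identically on every coordinate. Momentum methods have this form, as do vector-valued feedback laws followed by a common actuator or communication channel.

The classical stability theorems for~\eqref{loop} place $G$ and $\Phi$ in complementary sectors~\cite{zames}. Cyrus and Lessard~\cite{cl1,cl2} showed that these theorems are instances of one algebraic statement, valid in every semi-inner product space. The choice of inner product is therefore free. For a scalar LTI system this freedom costs nothing, since $G$ satisfies the same sector bounds in every inner product on $\R^d$. So $\Phi$ tolerates every $G$ in a sector as soon as it lies strictly inside the complementary sector for \emph{some} inner product.

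Is this the only way for $\Phi$ to be robust? There is reason to doubt it. A switched linear system can be stable without having a quadratic Lyapunov function~\cite{ando}. A scalar filter also looks like a weak adversary: at each frequency it can only multiply a vector by a number, whereas $\Phi$ constrains the signals at each time.

\paragraph{Main contribution.}
We prove that it is the only way. For every memoryless $\Phi$ defined on all of $\R^d$, a uniform gain bound over the scalar filters with $\norm G_\infty\le1$ is equivalent to a strict sector bound in some inner product (Theorem~\ref{thm:main}). No continuity, symmetry, or homogeneity is assumed, and filters with finite impulse response suffice. The key step is that a scalar filter can imitate any orthogonal matrix on suitable signals whose values are standard basis vectors or zero (Theorem~\ref{thm:mix}).

Section~\ref{sec:special} derives a converse passivity theorem for continuous maps. For compact convex sets of matrices with $0$ in their interior, it also produces a single filter that sustains an oscillation. Section~\ref{sec:weighted} treats nonlinearities bounded in an arbitrary norm. There the circle criterion holds exactly when the norm comes from an inner product, and we determine the best correction factor for every other norm. All of these results concern a whole class of filters. They are not tests for one given filter.

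\paragraph{Related work.}
Converse small-gain, passivity, and sector theorems usually fix the inner product in advance~\cite{cl1,cl2,guiver,khong}. Constant scalings are known to be necessary for robustness against \emph{time-varying} dynamic perturbations~\cite{megretski,shamma}, by arguments that use the time variation essentially. With LTI perturbations, Theorem~\ref{thm:main} is classical for linear $\Phi$, where it reduces to a statement about the spectral radius~\cite{packard}. Sufficient conditions for absolute stability in non-Euclidean norms appear in~\cite{proskurnikov}.

The closest result in analysis is Kwapie\'n's theorem that a Banach space whose Fourier transform is bounded on $L_2$ is isomorphic to a Hilbert space~\cite{kwapien}. We borrow from it the use of Gaussian vectors as an intermediary, and our separation step is related to the factorization criterion of Lindenstrauss and Pe{\l}czy\'nski~\cite{lp}. Kwapie\'n's argument uses its hypothesis twice, once for type and once for cotype. It therefore squares the constant and does not apply to a single operator. Whether every operator of Fourier type~2 factors through a Hilbert space is recorded as open in~\cite{hinrichs}, and we know of no later solution. Corollary~\ref{cor:fourier} answers this question.

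\section{Main result}\label{sec:main}

\paragraph{Filters.}
A \emph{filter} is a convolution $(Gx)[k]=\sum_{m\ge0}g[m]x[k-m]$ with a real, scalar, absolutely summable impulse response $g$. We write $G(z)=\sum_m g[m]z^{-m}$ and $\norm G_\infty=\max_{|z|=1}|G(z)|$. A filter is \emph{FIR} if $g$ has finite support, and \emph{strictly causal} if $g[0]=0$. Signals in~\eqref{loop} start at time $0$, and $\norm x_T^2=\sum_{k=0}^T|x[k]|^2$, where $|\cdot|$ is the Euclidean norm. Periodic signals are defined on all of $\Z$, and $\rms x$ is the root mean square over one period.

\paragraph{Relations.}
A memoryless nonlinearity is a relation $\Phi\subseteq\R^d\times\R^d$. This covers graphs of maps as well as families of maps among which the loop may switch. We call $\Phi$ \emph{total} if for every $e$ there is a $v$ with $(e,v)\in\Phi$. The loop has \emph{gain at most $\gamma$} if $\norm y_T\le\gamma\norm u_T$ for all solutions of~\eqref{loop} and all $T$, where $y=(y_1,y_2)$ and $u=(u_1,u_2)$. For $P\succ0$, let $|e|_P^2=e^\tp Pe$. The \emph{quadratic gain} of $\Phi$ is
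\[
\kappa(\Phi)=\inf\bigl\{\theta\ge0:\text{there is }P\succ0\text{ with }|v|_P\le\theta|e|_P\text{ for all }(e,v)\in\Phi\bigr\}.
\]

\begin{thm}[Main result]\label{thm:main}
For a total relation $\Phi\subseteq\R^d\times\R^d$, the following are equivalent.
\begin{enumerate}
\item There exist $P\succ0$ and $\theta<1$ such that $|v|_P\le\theta|e|_P$ for all $(e,v)\in\Phi$.
\item There exists $\gamma$ such that~\eqref{loop} has gain at most $\gamma$ for every filter with $\norm G_\infty\le1$.
\item There exists $\gamma$ such that~\eqref{loop} has gain at most $\gamma$ for every strictly causal FIR filter with $\norm G_\infty<1$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
As in~\cite{cl1}, one bound $\gamma$ must serve the whole class. When (i) fails, the proof gives a sequence of filters whose closed-loop gains are unbounded. Theorem~\ref{thm:orbit} gives a single destabilizing filter under an additional assumption on $\Phi$.
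\end{rem}

The necessity of (i) rests on the next result. Let $\delta_1,\dots,\delta_n$ be the standard basis of $\R^n$, and put $\delta_0=0$.

\begin{thm}[Mixing by a scalar filter]\label{thm:mix}
Let $U\in\R^{n\times n}$ be orthogonal and let $\varepsilon>0$. There exist a nonzero periodic signal $f:\Z\to\{\delta_0,\delta_1,\dots,\delta_n\}$ that takes each of $\delta_1,\dots,\delta_n$ equally often, and a strictly causal FIR filter with $\norm G_\infty\le1$, such that
\[
\rms{Gf-Uf}\le\varepsilon\rms f .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:mix}.
\end{proof}

To see the connection, list finitely many pairs of $\Phi$ as the columns of matrices $E$ and $V$. If $EE^\tp=VV^\tp$, then $E=VU$ for an orthogonal $U$. The signals $e=Ef$ and $v=Vf$ then take their values among the listed pairs and $(0,0)$, and $e\approx Gv$. So a balance of second moments is enough to nearly close the loop.

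\section{Specializing the main result}\label{sec:special}

Table~\ref{tab} summarizes the resulting stability conditions. The corollaries are proved in Appendix~\ref{app:cor}.

\begin{table}[t]
\centering\small
\caption{Necessary and sufficient conditions for stability with every filter in a class. In the first three rows the gain bound is uniform over the class, and the condition must hold for some $P\succ0$. In the last three rows the gain bound may depend on the filter.}\label{tab}
\begin{tabular}{lll}
\toprule
Nonlinearity & Filters & Condition\\
\midrule
Any map $\phi$ & $\norm G_\infty\le1$ & $|\phi(e)|_P\le\theta|e|_P$, $\theta<1$\\
$-\phi$, with $\phi$ continuous & rational, $\operatorname{Re}G>0$ & $e^\tp P\phi(e)\ge\varepsilon(|e|^2+|\phi(e)|^2)$, $\varepsilon>0$\\
Switching among $A_1,\dots,A_m$ & $\norm G_\infty\le1$ & $A_i^\tp PA_i\prec P$ for all $i$\\
\midrule
$\norm v\le\norm e$ in a normed space $X$ & $\norm G_\infty<c$ & $c\,\beta(X)\le1$ (Section~\ref{sec:weighted})\\
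\quad $X=\ell_p^d$ & $\norm G_\infty<c$ & $c\le d^{-|1/p-1/2|}$\\
\quad $X=\ell_p$, $p\ne2$ & $\norm G_\infty<c$ & no $c>0$ suffices\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A converse passivity theorem}

A scalar loop transformation carries Theorem~\ref{thm:main} to other sectors, provided the transformed relation is total. For passivity, continuity is enough to ensure this.

\begin{cor}[Passivity]\label{cor:passive}
Let $\phi:\R^d\to\R^d$ be continuous and let $\Phi$ be the graph of $-\phi$. The following are equivalent.
\begin{enumerate}
\item There exist $P\succ0$ and $\varepsilon>0$ such that $e^\tp P\phi(e)\ge\varepsilon(|e|^2+|\phi(e)|^2)$ for all $e$.
\item There exists $\gamma$ such that~\eqref{loop} has gain at most $\gamma$ for every rational filter with $\operatorname{Re}G>0$ on the unit circle.
\end{enumerate}
\end{cor}

\subsection{Switched systems}

For a compact set $\mathcal A\subset\R^{d\times d}$, let $\Phi_{\mathcal A}=\{(e,Ae):e\in\R^d,\ A\in\mathcal A\}$. With $G(z)=z^{-1}$, the loop is the switched system $e[k+1]=A[k]e[k]$. Theorem~\ref{thm:main} says that this system has a common quadratic Lyapunov function exactly when its gain stays uniformly bounded as the delay is replaced by arbitrary filters with $\norm G_\infty\le1$. Under one more assumption, uniformity can be dropped.

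\begin{thm}[A single destabilizing filter]\label{thm:orbit}
Let $\mathcal A\subset\R^{d\times d}$ be compact and convex with $0$ in its interior, let $\Phi=\Phi_{\mathcal A}$, and let $c>0$. The following are equivalent.
\begin{enumerate}
\item $c\,\kappa(\Phi)\le1$.
\item The loop has finite gain for each filter with $\norm G_\infty<c$.
\item There is no strictly causal FIR filter with $\norm G_\infty<c$ for which $e=Gv$ has a nonzero periodic solution with $(e[k],v[k])\in\Phi$ for all $k$.
\end{enumerate}
If (i) fails and $d\ge2$, the solution can be chosen so that the vectors $e[k]$ in one period are nonzero and pairwise nonparallel.
\end{thm}

\begin{proof}
See Appendix~\ref{app:orbit}.
\end{proof}

\subsection{Operators of Fourier type 2}

Theorem~\ref{thm:mix} controls the directions of a signal in time and in frequency at once. This has a consequence outside feedback theory. Write $\hat x(\theta)=\sum_kx[k]\exp(-\ii k\theta)$.

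\begin{cor}\label{cor:fourier}
Let $T:X\to Y$ be a bounded operator between complex Banach spaces. Suppose that
\[
\frac1{2\pi}\int_0^{2\pi}\norm{T\hat x(\theta)}^2\,d\theta\le C^2\sum_k\norm{x[k]}^2
\]
for every finitely supported $x:\Z\to X$. Then $T$ factors through a Hilbert space, and the infimum of $\norm{T_2}\norm{T_1}$ over such factorizations $T=T_2T_1$ is at most $C$.
\end{cor}

\section{Weighted stability in normed spaces}\label{sec:weighted}

Now let the signals take values in a nonzero real normed space $X$ of any dimension, and let $\Phi_X=\{(e,v):\norm v\le\norm e\}$. The circle criterion for this sector reads $\norm G_\infty<1$. Any sector $\norm{v-ae}\le r\norm e$ reduces to it by a loop shift and a scaling.

The criterion can fail. Take $X=\ell_\infty^2$ and $G(z)=\frac14(z^{-1}+z^{-2}-z^{-3}-z^{-4})$, so that $\norm G_\infty=4/(3\sqrt3)<0.77$. If $v$ cycles through $(1,1),(1,-1),(-1,-1),(-1,1)$, then $e=Gv$ cycles through $(-1,0),(0,1),(1,0),(0,-1)$. All these vectors have norm one, so the loop oscillates.

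To quantify the failure, define the Banach--Mazur distance
\[
\beta(X)=\inf\bigl\{b:\text{some inner product norm satisfies }|x|\le\norm x\le b|x|\text{ on }X\bigr\}\in[1,\infty].
\]
We have $\beta(X)=1$ exactly when the norm comes from an inner product. Also $\beta(X)\le\sqrt{\dim X}$ and $\beta(\ell_p^d)=d^{|1/p-1/2|}$~\cite{tomczak}. For $\rho\in(0,1]$, put $\norm x_{\rho,T}^2=\sum_{k=0}^T\rho^{-2k}\norm{x[k]}^2$. Let $\norm G_\rho=\max_{|z|=\rho}|G(z)|$ if $\sum_k\rho^{-k}|g[k]|<\infty$, and $\norm G_\rho=\infty$ otherwise.

\begin{cor}[Sharp circle criterion]\label{cor:normed}
Let $\rho\in(0,1]$ and $c>0$. The following are equivalent.
\begin{enumerate}
\item $c\,\beta(X)\le1$.
\item For each filter with $\norm G_\rho<c$ there exists $\gamma$ such that $\norm y_{\rho,T}\le\gamma\norm u_{\rho,T}$ for all $T$ and all solutions of~\eqref{loop} with $\Phi=\Phi_X$.
\item For each strictly causal FIR filter with $\norm G_\rho<c$ and each Lipschitz map $\phi:X\to X$ with $\norm{\phi(e)}\le\norm e$, every solution of~\eqref{loop} with $y_2[k]=\phi(e_2[k])$ and finitely supported $u$ satisfies $\norm{y[k]}=O(\rho^k)$.
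\end{enumerate}
\end{cor}

Thus the unmodified criterion ($c=1$) holds only in inner product spaces. If $\beta(X)=\infty$, no bound on $\norm G_\infty$, however small, guarantees stability. The maps $\phi$ in (iii) are time-invariant and memoryless, but their Lipschitz constants are unrestricted.

\section{Conclusion}

For memoryless nonlinearities on $\R^d$, the inner product in the sector theorems can be recovered from uniform robustness against scalar LTI filters. For sector bounds stated in another norm, the worst-case loss is exactly the distance from that norm to an inner product norm. The filters we construct have very large order, and we do not know how much of this is necessary. We have not treated continuous time, or the version of Corollary~\ref{cor:normed} in which $\phi$ must be nonexpansive.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Sufficiency:} (i)$\Rightarrow$(ii)$\Rightarrow$(iii).
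Measure all signals with $|\cdot|_P$. Parseval's identity and causality give $\norm{y_1}_T\le\norm{u_1}_T+\norm{y_2}_T$, and (i) gives $\norm{y_2}_T\le\theta(\norm{u_2}_T+\norm{y_1}_T)$. These yield a gain bound that depends only on $\theta$ and $P$. Totality is not used here. The second implication is immediate.

\paragraph{Necessity:} (iii)$\Rightarrow$(i).
We first turn the absence of a good inner product into a balance of second moments.

\begin{lem}\label{lem:balance}
Let $\Phi$ be total with $0<\kappa=\kappa(\Phi)<\infty$. Let $\mathcal C$ be the closure of $\{(e,v)/|e|:(e,v)\in\Phi,\ e\ne0\}$. There are finitely many $(e_j,v_j)\in\mathcal C$ and weights $w_j>0$ with sum $1$ such that
\[
\textstyle\sum_jw_je_je_j^\tp=\kappa^{-2}\sum_jw_jv_jv_j^\tp .
\]
\end{lem}

\begin{proof}
The set $\mathcal C$ is compact. If the claim fails, then $0$ lies outside the compact convex hull of the matrices $ee^\tp-\kappa^{-2}vv^\tp$ with $(e,v)\in\mathcal C$. By strict separation there is a symmetric $Q$ such that
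\begin{equation}\label{sep}
e^\tp Qe>\theta^{-2}\,v^\tp Qv\qquad\text{on }\mathcal C
\end{equation}
for $\theta=\kappa$. By compactness, \eqref{sep} also holds for $\theta=\kappa\pm\eta$ with some $\eta\in(0,\kappa)$.

By the definition of $\kappa$, some $P\succ0$ satisfies~\eqref{sep} with $\theta=\kappa+\eta$. Hence so does every convex combination of $P$ and $Q$. If $Q$ were not positive definite, one such combination would be positive semidefinite and singular. A unit vector $e$ in its kernel, paired with some $v$ by totality, would violate~\eqref{sep}. So $Q\succ0$. Now~\eqref{sep} with $\theta=\kappa-\eta$ contradicts the definition of $\kappa$.
\end{proof}

Assume (iii). Given periodic signals with $(e[k],v[k])\in\Phi$, we get a solution of~\eqref{loop} by setting $e_2=e$, $y_2=v$, $u_1=0$, and $u_2=e_2-y_1$ from time $0$. Letting $T\to\infty$ gives
\begin{equation}\label{rmsbound}
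\rms v\le\gamma\rms{e-Gv}.
\end{equation}
By scaling $G$ and taking a limit, this holds for all strictly causal FIR filters with $\norm G_\infty\le1$. Constant signals and $G=0$ give $|v|\le\gamma|e|$ on $\Phi$. So $\kappa<\infty$, and $(0,0)\in\Phi$ by totality.

Suppose (i) fails. Then $\lambda=1/\kappa\in(0,1]$. Approximate each point in Lemma~\ref{lem:balance} by $(e,v)/|e|$ with $(e,v)\in\Phi$, and list the pair $(e,v)$ a number of times nearly proportional to $w_j/|e|^2$. This gives $E,V\in\R^{d\times n}$ with $n\ge d$, whose corresponding columns are pairs of $\Phi$. Moreover, $EE^\tp/\norm E_F^2$ and $\lambda^2VV^\tp/\norm E_F^2$ can be made arbitrarily close to the same matrix of trace one.

Write $E=(EE^\tp)^{1/2}O_1$ and $V=(VV^\tp)^{1/2}O_2$, where $O_1$ and $O_2$ have orthonormal rows. Choose an orthogonal $U$ with $O_1=O_2U$. Since the matrix square root is continuous, for any $\eta>0$ we can arrange
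\[
\norm{E-\lambda VU}_F=\norm{(EE^\tp)^{1/2}-\lambda(VV^\tp)^{1/2}}_F\le\eta\norm V_F,\qquad V\ne0 .
\]
Take $f$ and $G$ from Theorem~\ref{thm:mix} with $\varepsilon=\eta/\sqrt n$. Put $e=Ef$ and $v=Vf$, so that $(e[k],v[k])\in\Phi$ for all $k$. Since $f$ takes $\delta_1,\dots,\delta_n$ equally often, $\rms{Bf}=\norm B_F\rms f/\sqrt n$ for every matrix $B$. The identity
\[
e-\lambda Gv=(E-\lambda VU)f+\lambda V(Uf-Gf)
\]
therefore gives $\rms{e-\lambda Gv}\le2\eta\rms v$. For $2\eta\gamma<1$, this contradicts~\eqref{rmsbound} for the filter $\lambda G$. \qed

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

We build a signal on a finite abelian group whose Fourier coefficients are nearly eigenvectors of $U$, and then move it to $\Z$. The eigendirections are separated one at a time, using the following geometric lemma.

\subsection{Two partitions into lines}

\begin{lem}\label{lem:lines}
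Let $K$ be a finite field and $\Omega$ a finite set. Let $x\mapsto\sigma_x$ and $x\mapsto\tau_x$ be homomorphisms from $(K,+)$ to the permutation group $\Sym(\Omega)$. There exist a finite $K$-vector space $A$, a nonempty set $S\subseteq A$, a map $\Theta:S\to\Sym(\Omega)$, and two partitions $\mathcal L_1,\mathcal L_2$ of $S$ into lines $\ell=\{a_\ell+xb_\ell:x\in K\}$ with $b_\ell\ne0$, such that
\[
\Theta(a_\ell+xb_\ell)=\sigma_x\Theta(a_\ell)\quad(\ell\in\mathcal L_1),\qquad
\Theta(a_\ell+xb_\ell)=\tau_x\Theta(a_\ell)\quad(\ell\in\mathcal L_2).
\]
\end{lem}

\begin{proof}
Regard $\Sym(\Omega)$ as a subset of a finite $K$-vector space $V$, and let $A=K\times K\times V^K\times V^K$. Let $S$ consist of the points $(x,y,T,T')$ such that $T(y)$ and $T'(x)$ lie in $\Sym(\Omega)$ and
\[
\sigma_xT(y)=\tau_yT'(x).
\]
Let $\Theta$ be this common value.

Fix $y$ and $T$ with $T(y)\in\Sym(\Omega)$, and define $T_0(z)=\tau_{-y}\sigma_zT(y)$ for $z\in K$. Then $(x,y,T,T')\in S$ if and only if $T'(x)=T_0(x)$. For each $D\in V^K$ with $\sum_zD(z)=0$, the map
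\[
x\longmapsto\bigl(x,\ y,\ T,\ z\mapsto T_0(z)+(z-x)D(z)\bigr)
\]
parametrizes a line in $S$ with direction $(1,0,0,-D)$. On this line $\Theta=\sigma_xT(y)$, as required.

Each point $(x,y,T,T')\in S$ lies on exactly one such line. Indeed, the point determines $D(z)=(T'(z)-T_0(z))/(z-x)$ for $z\ne x$, and the zero sum then determines $D(x)$. These lines form $\mathcal L_1$. Exchanging the roles of $(x,T,\sigma)$ and $(y,T',\tau)$ gives $\mathcal L_2$.
\end{proof}

\subsection{Separating the spectrum}

Let $w_1,\dots,w_n\in\C^n$ be an orthonormal eigenbasis of $U$, and let $R_l=I-2w_lw_l^*$. These reflections commute, and they act pointwise on $\C^n$-valued functions. Fix an odd prime $p$. Put $\Psi(a)=\exp(2\pi\ii a/p)$ for $a\in\F_p$, and $\Lambda=\{1,\dots,(p-1)/2\}$.

A \emph{pattern} on a finite abelian group $\Gamma$ is a pair of maps $j:\Gamma\to\{0,\dots,n\}$ and $\alpha:\Gamma\to\F_p$. Its \emph{harmonics} are the functions
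\[
f_h(t)=\Psi(h\alpha(t))\,\delta_{j(t)},\qquad h\in\Lambda .
\]
For a tuple $f=(f_h)_{h\in\Lambda}$ we write $\norm f^2=\sum_{h,t}|f_h(t)|^2$. All random objects below are defined on finite sets with uniform probability.

\begin{lem}\label{lem:separate}
For each $r\in\{0,\dots,n\}$ and $\eta>0$, there exist a finite abelian group $\Gamma$, a random pattern on $\Gamma$ with harmonics $f_h$, and random functions $f_h^\circ:\Gamma\to\C^n$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The expected number of times that $j$ takes each of the values $1,\dots,n$ is the same, and is positive.
\item $\E\norm{f-f^\circ}^2\le\eta^2\,\E\norm f^2$.
\item Each operator $C_h=\E\,f_h^\circ(f_h^\circ)^*$ on $\ell_2(\Gamma;\C^n)$ commutes with $R_1,\dots,R_n$.
\item For each $h\in\Lambda$, each character $\zeta$ of $\Gamma$, and each $l\le r$, there is a nonrandom sign such that $R_l\widehat{f_h^\circ}(\zeta)=\pm\widehat{f_h^\circ}(\zeta)$ for every outcome.
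\end{enumerate}
\end{lem}

\begin{proof}
For $r=0$, take $\Gamma$ trivial, $j$ uniform on $\{1,\dots,n\}$, $\alpha=0$, and $f^\circ=f$. Then $C_h=I/n$. For the induction step, suppose the lemma holds for $r-1$ with $\eta/2$ in place of $\eta$, on a probability space with $M$ outcomes. Put $R=R_r$.

\emph{Step 1: an approximate symmetry.}
Let $K$ be a field of characteristic $p$ with $q\ge M$ elements, and let $K^*$ be its dual as an $\F_p$-vector space. Assign outcomes to the $q$ elements $\xi\in K^*$, using each outcome $\lfloor q/M\rfloor$ times. Give the remaining elements $j\equiv0$, $\alpha\equiv0$, and $f^\circ=0$. We write $j^\xi,\alpha^\xi,f^\xi,f^{\circ\xi}$ for the data assigned to $\xi$. The fraction $\vartheta=M\lfloor q/M\rfloor/q$ is at least $1/2$ and tends to $1$ as $q\to\infty$.

Let $\Omega$ be the set of all maps $\omega:K^*\to\F_p$. The additive group of $K$ acts on it by $(\sigma_x\omega)(\xi)=\omega(\xi)+\xi(x)$. Define
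\[
W_h(\omega)=q^{-1/2}\sum_{\xi\in K^*}\Psi(h\omega(\xi))\,f_h^\xi ,
\]
and define $W_h^\circ$ in the same way from $f_h^{\circ\xi}$. Orthogonality of characters gives
\begin{equation}\label{invert}
q^{-1/2}\sum_{x\in K}\Psi(-h\xi(x))\,W_h(\sigma_x\omega)=\Psi(h\omega(\xi))\,f_h^\xi ,
\end{equation}
and likewise for $W_h^\circ$.

For uniform $\omega$, the vector $W^\circ=(W_h^\circ)_{h\in\Lambda}$ is a sum of independent centered terms of size $O(q^{-1/2})$, in a space whose dimension does not depend on $q$. For $h,h'\in\Lambda$ we have $h+h'\ne0$ in $\F_p$. So all pseudo-covariances vanish, distinct components are uncorrelated, and $W_h^\circ$ has covariance $\vartheta C_h$. By the central limit theorem, $W^\circ$ converges as $q\to\infty$ to a tuple of independent circular Gaussian vectors with covariances $C_h$. The second moments converge as well, so the convergence holds in quadratic Wasserstein distance~\cite[Thm.~6.9]{villani}.

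By (c), the limit law is invariant under $R$. Hence the laws of $W^\circ$ and $RW^\circ$ have couplings of arbitrarily small quadratic cost. A coupling lifts to a doubly stochastic matrix indexed by $\Omega$, and by Birkhoff's theorem some permutation costs no more. So we can fix $q$ and $\pi\in\Sym(\Omega)$ such that
\begin{equation}\label{match}
\frac1{|\Omega|}\sum_{\omega\in\Omega}\norm{W^\circ(\pi\omega)-RW^\circ(\omega)}^2\le\frac{\eta^2}4\,\E\norm f^2 .
\end{equation}

\emph{Step 2: the new pattern.}
Apply Lemma~\ref{lem:lines} to $\sigma_x$ and $\tau_x=\pi^{-1}\sigma_x\pi$. Draw $o\in\Omega$ uniformly and put $\omega(s)=\Theta(s)o$. Each $\omega(s)$ is then uniform on $\Omega$. Define
\[
\omega_\ell(s)=\omega(s)\quad(s\in\ell\in\mathcal L_1),\qquad
\omega_\ell(s)=\pi\omega(s)\quad(s\in\ell\in\mathcal L_2).
\]
In both cases $\omega_\ell(a_\ell+xb_\ell)=\sigma_x\,\omega_\ell(a_\ell)$.

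Identify the disjoint union $\mathcal L_1\sqcup\mathcal L_2$ with a subset of some $\F_2^m$. Let $A^*$ be the $\F_p$-dual of $A$. The new group is $A^*\times\F_2^m\times\Gamma$. For $\chi\in A^*$ and a line $\ell$, let $\xi\in K^*$ be the functional $x\mapsto\chi(xb_\ell)$. On the slice $\{(\chi,\ell)\}\times\Gamma$, place the pattern
\[
\bigl(j^\xi,\ \ \alpha^\xi+\omega_\ell(a_\ell)(\xi)-\chi(a_\ell)\bigr).
\]
On all other slices set $j\equiv0$ and $\alpha\equiv0$. By~\eqref{invert}, the harmonics of the new pattern are
\begin{equation}\label{newF}
F_h(\chi,\ell)=q^{-1/2}\sum_{s\in\ell}\Psi(-h\chi(s))\,W_h(\omega_\ell(s)).
\end{equation}
For each $\ell$, the functional $\xi$ is equidistributed on $K^*$ as $\chi$ ranges over $A^*$, because $b_\ell\ne0$. This proves (a). Since $|\mathcal L_1|=|\mathcal L_2|$, it also gives
\[
\norm F^2=2|A||\mathcal L_2|\,\vartheta\,\E\norm f^2\ge|A||\mathcal L_2|\,\E\norm f^2 .
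\]

\emph{Step 3: the new approximation.}
Let $\tilde F$ be given by~\eqref{newF} with $W^\circ$ in place of $W$. By~\eqref{invert}, each slice of $F_h-\tilde F_h$ at a line is a unimodular multiple of $f_h^\xi-f_h^{\circ\xi}$. So $\norm{F-\tilde F}\le\frac\eta2\norm F$.

Obtain $F^\circ$ from $\tilde F$ by replacing $W_h^\circ(\pi\omega(s))$ with $RW_h^\circ(\omega(s))$ on the lines of $\mathcal L_2$. Parseval's identity on $A^*$ and~\eqref{match} give
\[
\E\norm{\tilde F-F^\circ}^2\le|A||\mathcal L_2|\,\tfrac{\eta^2}4\,\E\norm f^2\le\tfrac{\eta^2}4\norm F^2 .
\]
This proves (b).

Each $s\in S$ lies on exactly one line $\ell_1(s)\in\mathcal L_1$ and one line $\ell_2(s)\in\mathcal L_2$. The characters of $A^*\times\F_2^m$ are $(\chi,\ell)\mapsto\Psi(-h\chi(s))\psi(\ell)$, where $s\in A$ and $\psi$ is a $\pm1$-valued character of $\F_2^m$. The corresponding Fourier coefficient of $F_h^\circ$ is zero if $s\notin S$. If $s\in S$, it is a fixed constant times
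\begin{equation}\label{coef}
\bigl(\psi(\ell_1(s))\,I+\psi(\ell_2(s))\,R\bigr)\,W_h^\circ(\omega(s))\ \in\ \ell_2(\Gamma;\C^n).
\end{equation}
On this vector $R$ acts as the nonrandom sign $\psi(\ell_1(s))\psi(\ell_2(s))$, which gives (d) for $l=r$. Property (d) for $l<r$ is inherited, because $W_h^\circ$ is a linear combination of the $f_h^{\circ\xi}$ and $R$ commutes with $R_l$.

Finally, translate both the pattern and $F^\circ$ by an independent uniform element of $A^*\times\F_2^m$. This preserves (a), (b), and (d), and it makes the coefficients~\eqref{coef} at distinct characters uncorrelated. Since $\omega(s)$ is uniform, the covariance of each coefficient is a multiple of $(I\pm R)C_h(I\pm R)$. This commutes with every $R_l$, which proves (c).
\end{proof}

\subsection{Removing the phases}

Apply Lemma~\ref{lem:separate} with $r=n$. Every nonzero joint eigenspace of $R_1,\dots,R_n$ is one of the lines $\C w_l$. So there are nonrandom numbers $\mu_h(\zeta)$ of modulus one such that
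\[
U\widehat{f_h^\circ}(\zeta)=\mu_h(\zeta)\widehat{f_h^\circ}(\zeta).
\]
Let $H_h$ be the convolution on $\Gamma$ with symbol $\mu_h$. Then $\norm{(H_h-U)f_h}\le2\norm{f_h-f_h^\circ}$.

Index the outcomes by $o\in\Z_M$. We encode the phase as the position of a pulse: on $\Gamma\times\F_p\times\Z_M$, define
\[
f(t,a,o)=\delta_{j^o(t)}\,\mathbf 1\{a=\alpha^o(t)\}
=\frac1p\sum_{h\in\F_p}\Psi(-ha)\,\Psi(h\alpha^o(t))\,\delta_{j^o(t)} .
\]
By (a), $f$ is nonzero and takes $\delta_1,\dots,\delta_n$ equally often. The $p$ terms of the sum are orthogonal and have equal norms, and the terms $h$ and $-h$ are complex conjugates.

Let $H$ be the convolution that acts as $H_h$ on the component $\Psi(-ha)$ for $h\in\Lambda$, as the complex conjugate of $H_h$ on the component $\Psi(ha)$, and as $0$ on the component constant in $a$. Its kernel is real and its symbol is bounded by one. Since $U$ is real, (b) gives
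\begin{equation}\label{groupversion}
\norm{Hf-Uf}^2\le(1/p+4\eta^2)\norm f^2 .
\end{equation}

\subsection{Passing to the integers}

\begin{lem}\label{lem:transfer}
Let $H$ be a convolution on $\Z_{m_1}\times\dots\times\Z_{m_r}$ with real kernel and symbol bounded by one. Let $L$ be a multiple of $m_1\cdots m_r$ and let $N=L^r$. For $k\in\Z$, let $k_1,\dots,k_r$ be the base-$L$ digits of $k\bmod N$, and put $\varrho(k)=(k_i\bmod m_i)_i$. There is a strictly causal FIR filter with $\norm G_\infty\le1$ such that, for each function $f$ on the group, $G(f\circ\varrho)-(Hf)\circ\varrho$ is bounded independently of $L$ and vanishes outside a set of density $O(1/L)$. If $r=1$, it vanishes identically.
\end{lem}

\begin{proof}
We use Fej\'er interpolation. Let $\mathsf h$ be the kernel of $H$. For $\nu\in\Z^r$ with $|\nu_i|<m_i$, put $\mathsf g(\nu)=\mathsf h(\nu)\prod_i(1-|\nu_i|/m_i)$. Summing $\mathsf g$ over a residue class returns $\mathsf h$. Moreover, $\sum_\nu\mathsf g(\nu)\exp(-\ii\nu\cdot\theta)$ is a weighted sum of the values of the symbol of $H$. The weights are products of translated Fej\'er kernels, which are nonnegative and sum to one. Hence
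\[
G(z)=z^{-N}\sum_\nu\mathsf g(\nu)\,z^{-(\nu_1+\nu_2L+\dots+\nu_rL^{r-1})}
\]
satisfies $\norm G_\infty\le1$. It is strictly causal because $|\sum_i\nu_iL^{i-1}|<N$.

If $m_i\le k_i<L-m_i$ for all $i$, no carries occur, and $\varrho(k-\sum_i\nu_iL^{i-1})=\varrho(k)-\nu$. The two signals then agree at $k$. When $r=1$, this identity holds for every $k$. In all cases the difference is at most $2\sum_\nu|\mathsf g(\nu)|\max|f|$.
\end{proof}

Choose $p$ and $\eta$ with $1/p+4\eta^2<\varepsilon^2$, and apply Lemma~\ref{lem:transfer} to $H$ and $f$ in~\eqref{groupversion}. The map $\varrho$ is equidistributed over one period. For large $L$, the signal $f\circ\varrho$ and the filter $G$ therefore satisfy Theorem~\ref{thm:mix}. \qed

\section{Proof of Theorem~\ref{thm:orbit}}\label{app:orbit}

The implication (i)$\Rightarrow$(ii) is the sufficiency argument of Appendix~\ref{app:main}. For (ii)$\Rightarrow$(iii), restrict a nonzero periodic solution to $k\ge0$. This gives a solution of~\eqref{loop} with finitely supported input whose output is not square-summable.

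Now suppose (i) fails, so that $\lambda=1/\kappa(\Phi)<c$. If $d=1$, one of the filters $\pm\lambda z^{-1}$ admits a constant solution. Let $d\ge2$, and choose $\theta>1$ with $\theta\lambda<c$. The set
\[
\mathcal O=\{(e,Ae):e\ne0,\ A\in\operatorname{int}(\theta\mathcal A)\}
\]
is open, since a small change in $(e,Ae)$ is matched by a small rank-one change in $A$. It contains every pair of $\Phi$ with $e\ne0$, and every pair with $e\neq0$ and $|v|/|e|$ small enough.

\paragraph{An approximate solution.}
Here the set $\mathcal C$ of Lemma~\ref{lem:balance} lies in the cone $\Phi$, so the weights can be absorbed into the pairs. As in Appendix~\ref{app:main}, we obtain pairs $(e_j,v_j)\in\Phi$ with $e_j\ne0$ and an orthogonal $U$ such that $E=\lambda VU$. Choose $\delta,D>0$ such that $(e,v)\in\mathcal O$ whenever
\[
|e-e_j|\le2\delta\ \text{ and }\ |v-v_j|\le\delta,\qquad\text{or}\qquad|e|\ge D\ \text{ and }\ v=v_j,
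\]
for some $j$. Put $\eta=\lambda\delta/(8D)$.

We also need a polynomial $Q(z)=\sum_{m=1}^Mq_mz^m$ with $|q_m|\le\eta$ and $|Q|\ge1$ on the unit circle. The Fourier coefficients of $\exp(\ii b\cos t)$ tend to zero uniformly as $b\to\infty$, by van der Corput's lemma. So we may take twice a Fej\'er mean of this function, multiplied by a power of $z$.

Take $f$ and $G_0$ from Theorem~\ref{thm:mix}, with period $N$, and put $v=Vf$ and $e=\lambda G_0v$. Then $e-Ef=\lambda V(G_0f-Uf)$. Call $t\in\Z_N$ \emph{good} if $f(t)\ne0$ and $|e(t)-Ef(t)|\le\delta$, and \emph{bad} if $f(t)\ne0$ and this inequality fails. By Chebyshev's inequality, we can choose $\varepsilon$ so small that the number $n_0$ of good times is positive and is at least $M$ times the number of bad times.

\paragraph{Repairing the bad times.}
We add a small input at the good times and use it to produce a large output at the bad times. Choose a prime $N'>2n_0$ that does not divide $N$. Work on the cyclic group $\Z_N\times\Z_{N'}$, with elements $(t,s)$, and write $z=\exp(2\pi\ii s/N')$. Identify the first two coordinates of $\R^d$ with $\C$.

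Let $t_1,\dots,t_{n_0}$ be the good times, and let $t_0',t_1',\dots$ be the bad times at which $|e|<2D$. Define
\[
a(t_m,s)=z^m,\qquad b(t_i',s)=z^{iM}Q(z),
\]
with $a$ and $b$ equal to zero elsewhere. For a small $\eta'>0$, put
\[
v'=v+\delta a,\qquad e'=e+4Db+\eta'z .
\]
Take $\eta'\le\min\{\delta,D,\lambda\delta/(2N)\}$, avoiding the finitely many values for which $e'$ vanishes somewhere. Then $(e',v')\in\mathcal O$ everywhere:
\begin{itemize}[itemsep=1pt]
\item At a good time, $e'$ and $v'$ are within $2\delta$ and $\delta$ of some $e_j$ and $v_j$.
\item At a bad time, $v'$ is some $v_j$ and $|e'|\ge2D-\eta'\ge D$.
\item At all other times, $v'=0$ and $e'\ne0$.
\end{itemize}

The added terms have $s$-frequencies in $\{1,\dots,n_0\}$. At every character with such an $s$-frequency, the normalized Fourier coefficients satisfy $|\hat a|=1/N$ and $|\hat b|\le\eta/N$. So the ratio of the coefficient of $4Db+\eta'z$ to that of $\delta a$ has modulus at most $(4D\eta+N\eta')/\delta\le\lambda$.

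Define a symbol to be this ratio at those characters, and its complex conjugate at the conjugate characters. Let it equal the symbol of $\lambda G_0$ at $s$-frequency $0$, and let it be zero elsewhere. These sets of characters are disjoint because $N'>2n_0$. We obtain a real convolution $H$, with symbol bounded by $\lambda$, such that $Hv'=e'$.

Since $\mathcal O$ is open, we may perturb $H$ slightly so that it is invertible, with symbol still smaller than $c/\theta$ in modulus. Then $Hv'$ can be perturbed freely, so we can make its values pairwise nonparallel while staying in $\mathcal O$. By Lemma~\ref{lem:transfer} with $r=1$, a strictly causal FIR filter with $\norm G_\infty<c$ acts as $\theta H$ on periodic signals. The periodic pair $(Hv',v'/\theta)$ takes values in $\Phi$ and violates (iii). \qed

\section{Proofs of the corollaries}\label{app:cor}

\paragraph{Corollary~\ref{cor:passive}.}
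The loop equations say that $(e_2,y_2)-(y_1,e_1)=(u_2,-u_1)$. Apply the invertible map $(e,v)\mapsto(e-v,e+v)$ to all three pairs. We obtain a loop of the form~\eqref{loop} with
\[
G'=\frac{G-1}{G+1},\qquad\Phi'=\{(e+\phi(e),\,e-\phi(e)):e\in\R^d\}.
\]
A uniform gain bound for one loop gives one for the other. Rational filters with $\operatorname{Re}G>0$ correspond to rational filters with $\norm{G'}_\infty<1$. Since $|e+\phi(e)|_P^2-|e-\phi(e)|_P^2=4e^\tp P\phi(e)$, condition (i) is equivalent to condition (i) of Theorem~\ref{thm:main} for $\Phi'$.

It remains to show that (ii) makes $\Phi'$ total. The constant filters $G=g\in(0,1]$ give $|\phi(e)|\le\gamma|e+g\phi(e)|$. Hence $|e|\le(1+\gamma)|e+g\phi(e)|$ for all $g\in[0,1]$. So $e\mapsto e+\phi(e)$ is properly homotopic to the identity, and it is onto by Brouwer degree. \qed

\paragraph{Corollary~\ref{cor:fourier}.}
By the factorization criterion of~\cite{lp} (see also~\cite[Thm.~2.4]{pisier}), it suffices to prove
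\begin{equation}\label{lpcrit}
\sum_{l=1}^n\Bigl\lVert T\sum_{j=1}^nw_l(j)x_j\Bigr\rVert^2\le C^2\sum_{j=1}^n\norm{x_j}^2
\end{equation}
for all $x_1,\dots,x_n\in X$ and every orthonormal basis $w_1,\dots,w_n$ of $\C^n$.

The vectors $\nu_l=(w_l,-\ii w_l)/\sqrt2$ and their conjugates form an orthonormal basis of $\C^{2n}$. Choose a real orthogonal $U$ with these eigenvectors and $2n$ distinct eigenvalues. Define $J:\C^{2n}\to X$ by $J\delta_j=x_j$ and $J\delta_{n+j}=\ii x_j$. Then $J\nu_l=\sqrt2\sum_jw_l(j)x_j$ and $J\bar\nu_l=0$.

Take $f$ and $G$ from Theorem~\ref{thm:mix}, and truncate $f$ to enough whole periods that $\norm{Gf-Uf}_2\le2\varepsilon\norm f_2$. Let $f_1(\theta)$ be the projection of $\hat f(\theta)$ onto the eigenvector whose eigenvalue is nearest to $G(\exp(\ii\theta))$. Since the eigenvalues are distinct, $\hat f-f_1$ has $L_2$ norm $O(\varepsilon)\norm f_2$, with a constant that depends only on $U$.

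Because $f$ takes each $\delta_j$ equally often, the component of $\hat f$ along any unit vector has energy $\norm f_2^2/(2n)$. Therefore
\[
\frac1{2\pi}\int_0^{2\pi}\norm{TJ\hat f}^2\,d\theta=\frac{\norm f_2^2}{2n}\Bigl(\sum_l\norm{TJ\nu_l}^2+O(\varepsilon)\Bigr),
\qquad
\sum_k\norm{Jf[k]}^2=\frac{\norm f_2^2}{2n}\cdot2\sum_j\norm{x_j}^2 .
\]
Applying the hypothesis to $Jf$ and letting $\varepsilon\to0$ gives~\eqref{lpcrit}. \qed

\paragraph{Corollary~\ref{cor:normed}.}
Assume (i) and $\norm G_\rho<c$. Choose an inner product norm with $|x|\le\norm x\le b|x|$ and $b\norm G_\rho<1$. Then $|v|\le b|e|$ on $\Phi_X$. The sufficiency argument of Appendix~\ref{app:main}, applied to the signals $\rho^{-k}x[k]$, gives (ii). Clearly (ii) implies (iii).

Suppose (i) fails. If $c>1$, then $\phi(e)=e$ and $G(z)=\rho'z^{-1}$ with $\rho<\rho'<c\rho$ violate (iii). So let $c\le1$. Some finite-dimensional subspace $X_0$ satisfies $c\,\beta(X_0)>1$. Otherwise each such subspace would carry an inner product with $|x|\le\norm x\le|x|/c$, and a pointwise cluster point of these inner products would give $\beta(X)\le1/c$. Note that $\dim X_0\ge2$.

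Let $\mathcal A$ be the set of linear contractions of $X_0$. By the Hahn--Banach theorem $\Phi_{\mathcal A}=\Phi_{X_0}$, and so $\kappa(\Phi_{\mathcal A})=\beta(X_0)$. Theorem~\ref{thm:orbit} gives a strictly causal FIR filter $G_0$ with $\norm{G_0}_\infty<c$ and an $N$-periodic solution $e=G_0v$ with $\norm{v[k]}\le\norm{e[k]}$. The unit vectors $\bar e_k=e[k]/\norm{e[k]}$, $0\le k<N$, are distinct. Let $\delta>0$ be less than half of their minimum distance, and define
\[
\phi(x)=\sum_{k=0}^{N-1}\Bigl(\norm x-\delta^{-1}\bigl\lVert x-\norm x\bar e_k\bigr\rVert\Bigr)_+\frac{v[k]}{\norm{e[k]}},\qquad x\in X.
\]
At most one term is nonzero at each $x$. So $\phi$ is Lipschitz and positively homogeneous, $\norm{\phi(x)}\le\norm x$, and $\phi(e[k])=v[k]$.

For $\rho'>\rho$ close to $\rho$, the FIR filter $G(z)=G_0(z/\rho')$ satisfies $\norm G_\rho<c$. The signals $(\rho')^ke[k]$ and $(\rho')^kv[k]$, restricted to $k\ge0$, solve~\eqref{loop} with a finitely supported input. The output is not $O(\rho^k)$, so (iii) fails. \qed

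\end{document}
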